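# Frozen Random Orderings for the Multiplicative Schwarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiplicative Schwarz method with independently drawn subspaces for a symmetric positive definite problem of dimension $n$, split into $N$ subproblems. Its standard theory bounds the expected error for a fixed starting vector. We determine the iteration operator itself. With high probability, the product of $m$ random steps agrees with $m$ steps of a damped additive Schwarz method, up to a small *relative* error in operator norm. For uniform sampling and fixed accuracy, it suffices that $m/N$ exceeds a power of $\log N$ if the subspaces are one-dimensional, and $\exp(C(\log\log n)^2)$ if they are arbitrary. Neither threshold involves the stability constants of the splitting. A random ordering of such length can therefore be drawn once and repeated forever. With high probability, the resulting stationary method converges for all starting vectors with almost the exponent known for greedy and random orderings. Its symmetrization is a preconditioner whose condition number bound does not contain the upper stability constant.

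*Keywords:* subspace correction, multiplicative Schwarz, randomized ordering, preconditioning, products of random matrices

*2020 MSC:* 65F10, 65F08, 60B20

## 1. Introduction

Griebel and Oswald [3] proved that the multiplicative Schwarz method with greedy or random choice of subspaces reduces the squared energy error by a factor $1-\mu$ per step, in expectation for the random choice. Here $\mu$ involves the lower stability constant of the space splitting but not the upper one. Their result contains the bounds for the randomized Kaczmarz and Gauss-Seidel methods in [14, 6]. However, neither method is a stationary linear iteration, so neither can serve as it stands as a preconditioner for conjugate gradients.

Sweeps in a fixed order are stationary, but they can be much slower. Their general bounds contain the upper stability constant and an unavoidable logarithmic factor [8]. Oswald and Zhou [9] proposed to shuffle the equations once. They showed that some permutation removes the logarithm, while the upper stability constant remains. Sun and Ye [15] gave a matrix for which every permutation is slower than random ordering by a factor of order $N^2$. Sweeps that are reshuffled each time are analyzed in expectation in [9, 16].

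This raises the question whether fresh randomness is needed, or whether a short random sequence of subspaces can be drawn once and then *frozen*. To answer it, one must control the error propagation operator $M$ of $m$ random steps on all vectors at once. Summing the estimate of [3] over a basis gives $E\|M\|^2\le n(1-\mu)^m$. This is useful only for $m>\mu^{-1}\log n$, when the problem has essentially been solved already. For shorter sequences, $\|M\|$ is close to one, and what matters is the small gap $1-\|M\|^2$. The concentration inequalities for random products in [4] bound the absolute deviation $\|M-EM\|$ and do not resolve this gap.

Our main result is a relative concentration inequality. It shows that $I-M^*M$ is spectrally equivalent to $I-(EM)^2$, with constants close to one, however ill-conditioned the problem is. It is a counterpart for products of the theorem that a short random sum of positive semi-definite matrices is spectrally close to its mean [12, 13]. The use of the uniform smoothness of Schatten classes for random products is taken from [4]. The new ingredient is a smoothing estimate which is elementary for the Hilbert-Schmidt norm. We carry it to the operator norm by raising the Schatten exponent in $O(\log\log n)$ stages.

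Section 2 introduces the setting and the frozen iteration. Section 3 states, proves and discusses the results. Section 4 gives three explicit examples, two of which show limits to possible improvements.

## 2. Space Splittings and Frozen Random Orderings

Let $V$ be a real vector space of finite dimension $n$, with scalar product $a(\cdot,\cdot)$. Norms, adjoints and inequalities between operators all refer to this scalar product. Given a linear functional $F$, we seek $u\in V$ with $a(u,v)=F(v)$ for all $v\in V$.

As in [3], a space splitting consists of finite-dimensional spaces $V_{a_i}$ with scalar products $a_i(\cdot,\cdot)$, and of linear maps $R_i:V_{a_i}\to V$, $i=1,\dots,N$, whose ranges span $V$. We assume that numbers $\gamma_i>0$ are known with
$$a(R_iv_i,R_iv_i)\le\gamma_i\,a_i(v_i,v_i),\qquad v_i\in V_{a_i},$$
and we set $\Gamma=\sum_i\gamma_i$. The subproblem solvers $T_i:V\to V_{a_i}$ are defined by $a_i(T_iv,v_i)=a(v,R_iv_i)$. The additive Schwarz operator $P=\sum_iR_iT_i$ is self-adjoint and positive definite. Its extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ are the stability constants of the splitting.

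Fix a relaxation parameter $0<\omega<2$. The update
$$u^{(t+1)}=u^{(t)}+\frac{\omega}{\gamma_i}R_iT_i(u-u^{(t)}) \tag{1}$$
can be computed from $F$ and $u^{(t)}$. It multiplies the error by $I-B_i$, where
$$B_i=\frac{\omega}{\gamma_i}R_iT_i,\qquad 0\le B_i\le\omega I .$$
In particular,
$$\|x\|^2-\|(I-B_i)x\|^2\ge(2-\omega)\,a(B_ix,x). \tag{2}$$

The *frozen random Schwarz iteration* with cycle length $m$ is defined as follows.

1. **Random pick** (once): Draw $i_0,\dots,i_{m-1}$ independently, taking the value $i$ with probability $\gamma_i/\Gamma$.
2. **Cycle** (repeated): Perform (1) for $i=i_0,\dots,i_{m-1}$.

One cycle has the error propagation operator
$$M=(I-B_{i_{m-1}})\cdots(I-B_{i_0}).$$
A cycle followed by its reversal has the error propagation operator $M^*M$. This defines a symmetric preconditioner, with preconditioned operator $I-M^*M$.

We set
$$S=EB_{i_0}=\frac{\omega}{\Gamma}P,\qquad \bar M=EM=(I-S)^m,\qquad W=I-\bar M^2 .$$
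Thus $\bar M$ describes $m$ additive Schwarz steps with step size $\omega/\Gamma$. Since $0<S\le\omega I$, we have $W>0$. By (2),
$$E\|(I-B_{i_0})x\|^2\le(1-\mu)\|x\|^2,\qquad \mu:=\frac{\omega(2-\omega)\lambda_{\min}}{\Gamma}, \tag{3}$$
which is the estimate of [3].

We count steps in *sweeps* of length $L$, where $L$ is any positive integer with
$$B_i\le LS,\qquad i=1,\dots,N. \tag{4}$$
The choice $L=\lceil\Gamma/\min_i\gamma_i\rceil$ is always admissible. For equal $\gamma_i$, which can be arranged by rescaling the forms $a_i$, it gives $L=N$.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\omega$. For $0\le\sigma\le\omega$ we have $|1-\sigma|\le1-(2-\omega)\sigma/2$. Hence, in the sense of functional calculus,
$$c\min(jS,I)\le I-(I-S)^{2j}\le\min(2jS,I),\qquad j\ge1. \tag{5}$$

## 3. Convergence Results and Discussion

**Theorem 1** *Let $0<\delta<1$, let $L$ satisfy (4), and let $m=KL$ with an integer $K\ge1$. With probability at least $1-\delta$,*
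$$\|W^{-1/2}(M-\bar M)W^{-1/2}\|\le\eta:=\sqrt{\frac{\Theta}{K}}\,\log(eK), \tag{6}$$
*where $\Theta$ can be chosen as follows.*

*a) For every splitting, $\Theta=\exp(C\log^2p)$ with $p=2+\log(n/\delta)$.*

*b) If $\dim V_{a_i}\le r$ for all $i$, then $\Theta=Crp^{14}$ with $p=2+\log(nNL/\delta)$.*

*If (6) holds and $\eta\le1$, then*
$$(1-3\eta)W\le I-M^*M\le(1+3\eta)W. \tag{7}$$

**Corollary 1** *Let $0<\varepsilon<1$. Assume that $K\ge\exp(C_\varepsilon\log^2p)$ in case a), or $K\ge C_\varepsilon rp^{17}$ in case b), where $C_\varepsilon$ depends only on $\varepsilon$ and $\omega$. With probability at least $1-\delta$, the frozen random Schwarz iteration satisfies*
$$\|u-u^{(km)}\|^2\le e^{-(1-\varepsilon)\mu km}\,\|u-u^{(0)}\|^2 \tag{8}$$
*simultaneously for all $k\ge1$, all right-hand sides and all starting vectors.*

**Corollary 2** *Assume that (6) holds with $\eta\le1/6$. Let $\lambda_j(\cdot)$ denote eigenvalues in increasing order. Then*
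$$c\min\Big(1,\frac{m\lambda_j(P)}{\Gamma}\Big)\le\lambda_j(I-M^*M)\le C\min\Big(1,\frac{m\lambda_j(P)}{\Gamma}\Big),\qquad j=1,\dots,n. \tag{9}$$
*In particular, the condition number of $I-M^*M$ is at most $C(1+\Gamma/(m\lambda_{\min}))$. Moreover,*
$$\max_i\frac1{\gamma_i}a_i(T_iMx,T_iMx)\le C\Big(\frac1K+\eta^2\Big)\|x\|^2,\qquad x\in V. \tag{10}$$

We first prove a dimension-free estimate for products of random contractions. We then check its hypotheses for the operator of one random sweep.

### 3.1. Tools

Let $\|\cdot\|_{S_q}$ be the Schatten norm on the complexification of $V$, where $2\le q<\infty$. All random operators below take finitely many values. For such an operator $Z$, define
$$[Z]_q=\sup\big\{(E\|ZY\|_{S_q}^q)^{1/q}:\ Y\text{ deterministic},\ \|Y\|_{S_q}\le1\big\}.$$
Thus $[Z]_2^2=\sup_{\|x\|=1}E\|Zx\|^2$. This norm has the following properties.

**(N1)** We have $[Z]_q\le(E\|Z\|^q)^{1/q}\le n^{1/q}[Z]_q$. For the second inequality, take $Y=n^{-1/q}I$.

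**(N2)** If $Z$ and $Z'$ are independent, then $[ZZ']_q\le[Z]_q[Z']_q$. This follows by conditioning on $Z'$.

**(N3)** If $Z_*$ is deterministic and $(Z_s)$ is a martingale difference sequence, then
$$\Big[Z_*+\sum_sZ_s\Big]_q^2\le\|Z_*\|^2+(q-1)\sum_s[Z_s]_q^2 .$$
This follows by iterating the inequality
$$(E\|X+X'\|_{S_q}^q)^{2/q}\le(E\|X\|_{S_q}^q)^{2/q}+(q-1)(E\|X'\|_{S_q}^q)^{2/q},$$
which holds whenever $E(X'\mid X)=0$; see [11, 4].

**(N4)** If always $\|Z\|\le1$, then $[Z]_{q'}\le[Z]_q^{q/q'}$ for $q'\ge q$. Indeed, the map $Y\mapsto ZY$ from $S_q$ to $L^q(S_q)$ has norm $[Z]_q$, and its norm for $q=\infty$ is at most one. The claim is the Riesz-Thorin theorem for noncommutative $L^q$ spaces [10].

We also use the matrix Freedman inequality [17]. Let $(Z_t)$ be a martingale difference sequence of $d_1\times d_2$ matrices with $\|Z_t\|\le R$. Let $E_t$ denote expectation given the past of $Z_t$. Let $v_j$ be the larger of the *column variation* $\|\sum_{t\le j}E_tZ_t^*Z_t\|$ and the *row variation* $\|\sum_{t\le j}E_tZ_tZ_t^*\|$. Then
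$$\mathbb P\Big(\exists j:\ \Big\|\sum_{t\le j}Z_t\Big\|\ge z,\ v_j\le v\Big)\le(d_1+d_2)\exp\Big(-\frac{z^2}{2v+2Rz/3}\Big). \tag{11}$$

Finally, with $\Lambda(k)=1+\log(k+1)$, we have the elementary bounds
$$\sum_{s=0}^{k-1}\frac1{(s+1)(k-s)}\le\frac{2\Lambda(k)}{k+1},\qquad \sum_{s=0}^{k-1}\frac1{(s+1)^{2/3}(k-s)}\le\frac{C\Lambda(k)}{(k+1)^{2/3}} . \tag{12}$$

### 3.2. Products of random contractions

Let $U_1,U_2,\dots$ be independent, identically distributed operators with $\|U_j\|\le1$. Assume that $\bar U=EU_j$ is self-adjoint with $\|\bar U\|<1$. Write
$$H=(I-\bar U^2)^{1/2},\qquad U_j=\bar U+H\Xi_jH,\qquad M_k=U_k\cdots U_1,\qquad M_0=I .$$
We call $A\ge1$ a *smoothing constant for the exponent $q$* if
$$\max\big([HM_k]_q^2,\,[M_kH]_q^2\big)\le\Big(\frac{A}{k+1}\Big)^{1/2},\qquad k\ge0 .$$

**Proposition 1** *Assume that, for some $c_0>0$, $p\ge2$ and $\xi\ge1$,*
$$E(I-U_1^*U_1)\ge c_0H^2,\qquad E\|\Xi_1\|^p\le\xi^p . \tag{13}$$
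*i) The number $\exp(C\log^2(p\xi))$ is a smoothing constant for the exponent $p$, where $C$ depends only on $c_0$.*

*ii) If $A$ is a smoothing constant for the exponent $p$, and $W=I-\bar U^{2K}$, then*
$$[W^{-1/2}(M_K-\bar U^K)W^{-1/2}]_p^2\le10\,p^2\xi^4A\,\frac{\Lambda(K)^2}{K}.$$

**Proof.** In this proof, $C$ depends only on $c_0$. For $2\le q\le p$, set
$$\alpha_q(k)=[HM_k]_q,\qquad\beta_q(k)=[M_kH]_q,\qquad h_q(k)=[HM_kH]_q .$$
These numbers are at most one. Cutting the product in the middle and using (N2) gives
$$h_q(s)\le\alpha_q(\lceil s/2\rceil)\,\beta_q(\lfloor s/2\rfloor). \tag{14}$$
For $0\le z<1$ and $0\le k<K$ we have $z^k/(1+z+\dots+z^{K-1})\le1/(k+1)$. Applying this to the eigenvalues of $\bar U^2$ yields
$$\|H\bar U^k\|^2\le\|H\bar U^kW^{-1/2}\|^2\le\frac1{k+1},\qquad 0\le k<K. \tag{15}$$
Since $K$ is arbitrary, the bound for $\|H\bar U^k\|$ holds for all $k$.

Telescoping from either end gives
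$$M_k-\bar U^k=\sum_{s=0}^{k-1}\bar U^{k-1-s}H\,\Xi_{s+1}\,HM_s, \tag{16}$$
$$M_k-\bar U^k=\sum_{s=0}^{k-1}(U_k\cdots U_{k-s+1})H\,\Xi_{k-s}\,H\bar U^{k-1-s}. \tag{17}$$
The terms of (16) are martingale differences if the factors are revealed in the order $U_1,U_2,\dots$. Those of (17) are martingale differences for the order $U_k,U_{k-1},\dots$.

Multiply (16) by $H$ from the right, and (17) by $H$ from the left. Then (N1)–(N3) and (15) imply
$$\max\big(\alpha_q(k)^2,\beta_q(k)^2\big)\le\frac1{k+1}+q\xi^2\sum_{s=0}^{k-1}\frac{h_q(s)^2}{k-s}. \tag{18}$$
By (15) and (17), the right-hand side also bounds $[HM_kW^{-1/2}]_q^2$ for $k<K$.

*The exponent $q=2$.* Fix $x$ with $\|x\|=1$, and put
$$f_k=E\|M_kHx\|^2,\qquad d_k=E\|HM_kHx\|^2 .$$
By (13), $c_0d_k\le f_k-f_{k+1}$. Hence $(f_k)$ is non-increasing and $\sum_kd_k\le1/c_0$. The terms of (16) are orthogonal in mean square, so
$$f_k\le\frac1{k+1}+\xi^2\sum_{s<k}\frac{d_s}{k-s}.$$
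Summing over $k=0,\dots,j$ gives $(j+1)f_j\le(1+\xi^2/c_0)\Lambda(j)$. Therefore
$$h_2(j)^2\le\beta_2(j)^2\le C\xi^2\,\frac{\Lambda(j)}{j+1}.$$
Now (18) and (12) give $\alpha_2(k)^2\le C\xi^4\Lambda(k)^2/(k+1)$. Thus $A_0=C\xi^8$ is a smoothing constant for the exponent $2$.

*Raising the exponent.* Let $A$ be a smoothing constant for $q$, and let $q\le q'\le\min(3q/2,p)$. By (N4),
$$\max\big(\alpha_{q'}(k)^2,\beta_{q'}(k)^2\big)\le\Big(\frac A{k+1}\Big)^{1/3}.$$
The decay lost in this interpolation is recovered from (14), which gives
$$h_{q'}(s)^2\le\Big(\frac{2A}{s+1}\Big)^{2/3}.$$
Inserting this into (18) and using (12), we obtain
$$\max\big(\alpha_{q'}(k)^2,\beta_{q'}(k)^2\big)\le Cp\xi^2\Lambda(k)\Big(\frac A{k+1}\Big)^{2/3}.$$
For $k+1\ge A$ we have $\Lambda(k)\le C(1+\log A)((k+1)/A)^{1/6}$. For $k+1<A$ the trivial bound one is sufficient. It follows that
$$A'=Cp^2\xi^4(1+\log A)^2A$$
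is a smoothing constant for $q'$.

We reach the exponent $p$ after $J\le C\log p$ such stages. Put $b=\log(p\xi)\ge\log2$, so that $J\le Cb$. The successive constants satisfy $\log A_0\le Cb$ and
$$\log A_{j+1}\le\log A_j+Cb+2\log(1+\log A_j).$$
By induction, $\log A_j\le C'(j+1)b$ for $j\le J$, with a sufficiently large $C'$ depending only on $c_0$. This proves i).

For ii), inequality (14) gives $h_p(s)^2\le2A/(s+1)$. The remark after (18), together with (12), then shows that
$$[HM_sW^{-1/2}]_p^2\le\frac{5p\xi^2A\Lambda(K)}{s+1},\qquad s<K .$$
Multiply (16), with $k=K$, by $W^{-1/2}$ from both sides. By (N2), (N3) and (15),
$$[W^{-1/2}(M_K-\bar U^K)W^{-1/2}]_p^2\le p\xi^2\sum_{s<K}\frac1{K-s}\cdot\frac{5p\xi^2A\Lambda(K)}{s+1}.$$
Another application of (12) completes the proof. $\square$

### 3.3. Random sweeps

Extend $i_0,i_1,\dots$ to an infinite independent sequence, and write
$$Q=I-S,\qquad X_0=I,\qquad X_{t+1}=(I-B_{i_t})X_t .$$
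Let $U_j$ be the product of the $j$-th group of $L$ consecutive steps. Then $\bar U=Q^L$, $M_k=X_{kL}$ and $M=M_K$. The two definitions of $W$ agree.

**Lemma 1** *For $p\ge\max(2,\log n)$, the conditions (13) hold with $c_0=(2-\omega)/2$ and $\xi=Cp$.*

**Proof.** Let $U=U_1$ and $x_t=X_tx$. By (2),
$$D:=\|x\|^2-\|Ux\|^2\ge(2-\omega)\sum_{t<L}a(B_{i_t}x_t,x_t). \tag{19}$$
Since $i_t$ is independent of $x_t$, Jensen's inequality gives
$$ED\ge(2-\omega)\sum_{t<L}a(SQ^tx,Q^tx)=(2-\omega)\,a\big((2I-S)^{-1}H^2x,x\big).$$
This proves the first condition.

Let $\zeta\ge1$ be the smallest number with $\sum_{t<L}B_{i_t}\le\zeta LS$, and put $|y|^2=L\,a(Sy,y)$. We have $(I-U)x=\sum_{t<L}B_{i_t}x_t$. Hence the Cauchy-Schwarz inequality and (19) yield
$$|a((I-U)x,y)|\le C\zeta^{1/2}D^{1/2}|y| .$$
Clearly $D\le\|x\|^2$. Also $D\le2a((I-U)x,x)$, so the choice $y=x$ gives $D^{1/2}\le C\zeta^{1/2}|x|$. The adjoint $U^*$ is the product in reversed order and has the same $\zeta$. Together with $\|I-U\|\le2$, this shows that
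$$|a((I-U)x,y)|\le C\zeta\min(|x|,\|x\|)\min(|y|,\|y\|).$$

Split $x=x'+x''$ according to the eigenvalues of $LS$ in $(0,1]$ and in $(1,\infty)$. By (5),
$$|x'|+\|x''\|\le C\|Hx\| . \tag{20}$$
Splitting $y$ in the same way, we conclude that $\|H^{-1}(I-U)H^{-1}\|\le C\zeta$. Subtracting the mean gives $\|\Xi_1\|\le C(\zeta+E\zeta)$.

By (4), the independent centered operators $(S^{-1/2}B_{i_t}S^{-1/2}-I)/L$, $t<L$, have norm at most one, and their total variation is at most one. Thus (11) gives
$$\mathbb P(\zeta\ge1+z)\le2n\exp\Big(-\frac{z^2}{2+2z/3}\Big),\qquad z>0.$$
Consequently $(E\zeta^p)^{1/p}\le C(p+\log n)\le Cp$. $\square$

For small subspaces there is a better smoothing constant.

**Lemma 2** *If all $B_i$ have rank at most $r\le n$, and $p\ge2+\log(nNL)$, then $Crp^8$ is a smoothing constant for the exponent $p$.*

**Proof.** Fix $k\ge1$ and $\tau\ge1$, and let $m=kL$ in this proof. Since the factors are self-adjoint, independent and identically distributed, $X_t^*$ has the same distribution as $X_t$.

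*Step 1.* We claim that
$$\Big\|\sum_{t<m}X_t^*SX_t\Big\|\le C\tau \tag{21}$$
except with probability $2ne^{-\tau}$.

Put $Y_t=X_t^*B_{i_t}X_t$ and $\bar Y_t=E_tY_t=X_t^*SX_t$. Then $0\le Y_t\le2I$ and $E_tY_t^2\le2\bar Y_t$. By (2), $\sum_tY_t\le(2-\omega)^{-1}I$. Suppose that $\|\sum_{t\le j}\bar Y_t\|$ exceeds $v$ for the first time at $j$. At that time the martingale $\sum_{t\le j}(\bar Y_t-Y_t)$ has norm at least $v-(2-\omega)^{-1}$ and variation at most $2v+4$. The claim follows from (11) with $v=C\tau$.

*Step 2.* Let $1\le j\le m$. Let $G$ be a deterministic vector or operator with $\|G\|^2\le2$ and $GG^*\le2LS$. Define $F_t:V\to V^j$ for $0\le t<j$ by
$$F_tx=j^{-1/2}(0,\dots,0,x,Qx,\dots,Q^{j-1-t}x),$$
with $t$ leading zeros. Since $\sum_{s\ge0}Q^{2s}\le CS^{-1}$, condition (4) gives
$$\|F_tS^{1/2}\|^2\le C/j,\qquad\|F_tB_i^{1/2}\|^2\le CL/j .$$

All steps are contractions, so $\|X_jG\|$ is at most $j^{-1/2}$ times the norm of the block column $(X_1G,\dots,X_jG)$. Expand its entries by means of $X_{t+1}=QX_t+(S-B_{i_t})X_t$. This yields
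$$\|X_jG\|\le C\Big(\frac Lj\Big)^{1/2}+\Big\|\sum_{t<j}Z_t\Big\|,\qquad Z_t=F_t(S-B_{i_t})X_tG. \tag{22}$$
The $Z_t$ are martingale differences with $\|Z_t\|^2\le CL/j$. With $\nu_t=\max_i\|B_i^{1/2}X_t\|^2$, they satisfy
$$E_tZ_t^*Z_t\le\frac{CL}{j}\,G^*X_t^*SX_tG,\qquad\|E_tZ_tZ_t^*\|\le\frac{C\nu_t}{j}. \tag{23}$$
On the event (21), their column variation is therefore at most $C\tau L/j$.

*Step 3.* Take $G=B_i^{1/2}w$ with a unit vector $w$. For vectors, the row variation is at most the column variation. Hence (11) and (22) give $\|X_jG\|^2\le C\tau^2L/j$, except with probability $Cnme^{-\tau}$.

Sum this bound over an orthonormal basis of the range of $B_i$. Then use the equality in distribution of $X_j$ and $X_j^*$, and take the union over $i$ and $j$. We obtain
$$\nu_j\le Cr\tau^2L/j,\qquad 1\le j\le m, \tag{24}$$
except with probability $CNn^2m^2e^{-\tau}$. Trivially, $\nu_0\le2$.

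*Step 4.* Take $j=m$ and $G=H$, which is admissible by (5). On the events (21) and (24), both variations in (23) are at most $Cr\tau^2\log(em)/k$. Thus
$$\|M_kH\|^2\le Cr\tau^3\log(em)/k,$$
except with probability $CNn^2m^2e^{-\tau}$. For $\tau=Cp\log(ek)$ this probability is at most $k^{-p}$. Since always $\|M_kH\|\le1$, we get
$$(E\|HM_k\|^p)^{2/p}=(E\|M_kH\|^p)^{2/p}\le Crp^4\,\frac{\log^4(ek)}{k}.$$

For $k+1\ge A$, the last expression is at most
$$Crp^4\,\frac{(1+\log A)^4}{A}\Big(\frac A{k+1}\Big)^{1/2}.$$
Because $\log r\le p$, the first factor is at most one for $A=C_1rp^8$ with $C_1$ large enough. For $k+1<A$ there is nothing to prove. The lemma now follows from (N1). $\square$

### 3.4. Proofs of the main results

**Proof of Theorem 1.** Let $Z=W^{-1/2}(M-\bar M)W^{-1/2}$. By (N1) and Markov's inequality,
$$\mathbb P(\|Z\|>e[Z]_p)\le ne^{-p}\le\delta .$$
By Lemma 1 and Proposition 1 ii),
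$$[Z]_p^2\le Cp^6A\,\frac{\log^2(eK)}K$$
for every smoothing constant $A$ for the exponent $p$. Proposition 1 i) provides $A=\exp(C\log^2p)$, which proves a). Lemma 2 provides $A=Crp^8$, which proves b).

Since $\bar M$ is self-adjoint and commutes with $W$,
$$W^{-1/2}(M^*M-\bar M^2)W^{-1/2}=\bar MZ+Z^*\bar M+Z^*WZ .$$
The norm of this operator is at most $2\eta+\eta^2$, and (7) follows. $\square$

**Proof of Corollary 1.** It suffices to show that $\|M\|^2\le e^{-(1-\varepsilon)\mu m}$ with probability at least $1-\delta$. If $\varepsilon\mu m\ge p$, this follows from Markov's inequality, because (3) gives $E\|M\|_{S_2}^2\le ne^{-\mu m}$.

Otherwise, put $J=\lceil p/\varepsilon\rceil$ and $m'=\lfloor K/J\rfloor L$, so that $\mu m'\le1$. Apply Theorem 1, with $\delta/J$ in place of $\delta$, to each of the first $J$ consecutive pieces of length $m'$. If $C_\varepsilon$ is large enough, the assumption on $K$ ensures that $\eta\le\varepsilon/12$ for these pieces and that $Jm'\ge(1-\varepsilon/2)m$.

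By (3) and Jensen's inequality, $\|Q\|^2\le e^{-\mu}$. Hence (7) shows that, with probability at least $1-\delta$, the operator $M'$ of every piece satisfies
$$\|M'\|^2\le1-\Big(1-\frac\varepsilon4\Big)(1-e^{-\mu m'})\le e^{-(1-\varepsilon/2)\mu m'}.$$
Here we used $e^z-1\le2z$ on $[0,1]$. The remaining steps are contractions, and multiplying the $J$ bounds proves the claim. $\square$

**Proof of Corollary 2.** The estimate (9) follows from (7), (5) and the min-max principle. Next, (4) and (20) imply $B_i\le CH^2$. By (6) and (15),
$$\|HM\|\le\|H\bar M\|+\eta\le(K+1)^{-1/2}+\eta .$$
Since $\gamma_i^{-1}a_i(T_iy,T_iy)=\omega^{-1}a(B_iy,y)$, this gives (10). $\square$

We conclude the section with some comments.

- **Comparison with fixed sweeps.** Consider an $N\times N$ matrix with unit diagonal and its coordinate splitting, so that $n=L=\Gamma=N$ and $r=1$. The permutation of [9] reduces the squared error per sweep by the factor
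$$1-\frac{\omega(2-\omega)\lambda_{\min}}{(1+C\omega\lambda_{\max})^2}.$$
Its existence rests on the solution of the Kadison-Singer problem. In (8) the denominator has disappeared, and the ordering is chosen without looking at the matrix. The price is a cycle of polylogarithmically many sweeps.

- **Conjugate gradients.** In the same situation, choose the smallest $K$ with $\eta\le1/6$. By Corollary 2, conjugate gradients with the symmetrized cycle gain each digit of accuracy in $N\lambda_{\min}^{-1/2}$ coordinate steps, up to a power of $\log(N/\delta)$. The bound (3) gives $N\lambda_{\min}^{-1}$. Complexities of the former order are known for accelerated coordinate descent [7, 5] and for methods that solve shifted problems in an inner loop [2]. Here they are reached by unmodified Gauss-Seidel steps inside the standard algorithm, with no spectral parameter.

- **Relaxation.** The estimate (7) is two-sided. If $\omega\lambda_{\min}/\Gamma\le2-\omega$, then $1-\|M\|^2$ equals
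$$1-(1-\omega\lambda_{\min}/\Gamma)^{2m}$$
up to a factor between $1-3\eta$ and $1+3\eta$. When $m\lambda_{\min}/\Gamma$ and $\eta$ are both small, the gap per step is thus close to $2\omega\lambda_{\min}/\Gamma$. In this regime over-relaxation helps, although the bound (3) is best for $\omega=1$.

- **Smoothing.** Inequality (10) bounds all subspace residuals of the last iterate, with no reference to either stability constant. Last-iterate bounds in expectation, for a fixed starting vector, are studied in [1]. The bound (10) holds for all starting vectors at once, which is the form in which smoothing properties enter multigrid theory.

- **Limitations.** The results concern independent sampling in finite dimensions. The constants and the exponents 14 and 17 have not been optimized and give no practical recommendation for $K$. The first example below shows that about $\log n$ sweeps are necessary. We do not know whether $O(\log n)$ sweeps suffice, nor whether a power of $\log n$ suffices for subspaces of unrestricted dimension.

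## 4. Examples

In all three examples we use the coordinate splitting for a matrix with unit diagonal, with $\omega=1$ and $L=N$. The statements are analytic, and no numerical experiments are reported.

First, take the identity matrix. If an index is missing from the cycle, then $\|M\|=1$, and (7) fails for every $\eta<1/3$. By the coupon collector's theorem, this happens with probability tending to one if $K\le(1-\varepsilon)\log N$. Hence the threshold in Theorem 1 b) is optimal for one-dimensional subspaces up to the power of the logarithm.

Second, take the $2\times2$ matrix with off-diagonal entries $\cos\theta$. Then $\|M\|=(\cos\theta)^\rho$, where $\rho$ counts the changes of index within the cycle. This number is binomially distributed with parameters $m-1$ and $1/2$. For fixed $m$ and $\theta\to0$,
$$\frac{1-\|M\|^2}{\lambda_1(W)}\longrightarrow\frac{2\rho}{m}.$$
The limit fluctuates around one at order $m^{-1/2}$. Thus the dependence of $\eta$ on $K$ in (6) is optimal up to the logarithm.

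Third, take the matrix of Sun and Ye [15], which has all off-diagonal entries equal to $1-\lambda$, with $0<\lambda<1$. Its smallest eigenvalue is $\lambda$, with multiplicity $N-1$. For small $\lambda$, every cyclic ordering given by a permutation reduces the squared error, in the worst case, only at a rate of order $\lambda/N^2$ per sweep [15]. By Corollary 1, a frozen random ordering of polylogarithmically many sweeps attains, with high probability, the rate $(1-\varepsilon)\lambda$ per sweep. Moreover, (7) places $N-1$ eigenvalues of the preconditioned operator within a factor $1\pm3\eta$ of
$$1-(1-\lambda/N)^{2m}.$$
The conjugate gradient method therefore sees one cluster and at most one outlier.
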